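# On Approximate Robust Counterparts for Highly Robust Efficiency under Objective-Wise Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution to an uncertain multiobjective program is highly robust efficient if it is efficient in every scenario. We show that under objective-wise uncertainty these solutions always admit a small approximate robust counterpart. Consider $p$ convex objectives, scaled to range at most one, on a compact convex set. The solutions that are $\varepsilon$-efficient in every scenario are covered by at most $\varepsilon^{-3p^2}$ convex sets whose points are $7\sqrt{p\varepsilon}$-efficient in every scenario. The bound depends on neither the dimension nor the uncertainty sets. For linear programs with finitely many listed scenarios and fixed $p$, the sets are computable in fully polynomial time. For $p=2$ the tolerance improves to $(2+\tau)\varepsilon$ for each fixed $\tau>0$. Exponential size bounds and NP-hardness show that the factor 2, and the square root for $p\ge3$, are best possible. The order $p^2$ of the exponent is also optimal. Exact existence is NP-complete already for two linear objectives and two scenarios.

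*Keywords:* multiple objective programming, robust multiobjective optimization, objective-wise uncertainty, robust counterpart, approximation scheme

---

## 1. Introduction

A decision maker who faces several uncertain criteria would like a solution that is Pareto efficient whichever scenario occurs. Such solutions may fail to exist, and when they exist they may form a disconnected set. Robust optimization usually proceeds through a *robust counterpart* (RC), a deterministic problem that delivers the robust solutions. In this paper, we determine how accurately a tractable RC can capture efficiency in every scenario.

We write $[p]:=\{1,\dots,p\}$ and $\min_Yf:=\min_{\mathbf y\in Y}f(\mathbf y)$, and $\mathbf e_i$ is the $i$-th unit vector. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $p\ge2$. For $k\in[p]$, let $F_k$ be a nonempty, possibly infinite, family of continuous convex functions on $X$. Its members are the realizations of the $k$-th objective. An *uncertain multiobjective program* (UMOP) with *objective-wise* uncertainty is the collection

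$$\Big\{\min_{\mathbf x\in X}\ \big[f_1(\mathbf x)\ \cdots\ f_p(\mathbf x)\big]^T\Big\}_{(f_1,\dots,f_p)\in F_1\times\cdots\times F_p}.\tag{1.1}$$

Each tuple $(f_1,\dots,f_p)$ is a *scenario*. If $X$ is a polytope and all functions are affine, (1.1) is an *uncertain multiobjective linear program* (UMOLP). A UMOLP is *explicit* if $X$ is given by rational inequalities and each $F_k$ is a finite list of rational affine functions. We then write $s:=\prod_k|F_k|$ for the number of scenarios and $L$ for the encoding length of the input, tolerances included.

The *width* of objective $k$ on a nonempty compact set $Y\subseteq X$ is

$$\operatorname{wid}_k(Y):=\sup_{f\in F_k}\big(\max\nolimits_Yf-\min\nolimits_Yf\big).$$

We assume throughout that $\operatorname{wid}_k(X)\le1$ for all $k$. Dividing each nonconstant function by its range achieves this and changes no efficient set.

**Definition 1.1.** A solution $\mathbf x\in X$ is *highly robust (weakly) efficient* (HR(W)E) if it is (weakly) efficient in every scenario. Its *efficiency gap* is

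$$\rho(\mathbf x):=\sup_{(f_1,\dots,f_p)}\ \max_{\mathbf y\in X}\ \min_{k\in[p]}\big(f_k(\mathbf x)-f_k(\mathbf y)\big),$$

and we put $R_\varepsilon:=\{\mathbf x\in X:\rho(\mathbf x)\le\varepsilon\}$.

Thus $\mathbf x\in R_\varepsilon$ means that in no scenario can all objectives be improved by more than $\varepsilon$. This is $\varepsilon$-efficiency in its weak form (cf. Loridan 1984), required in every scenario. The set $R_0$ is the HRWE set, and it contains the HRE set.

**Definition 1.2.** For $0\le\varepsilon\le\eta$, an *$(\varepsilon,\eta)$-RC* is a finite, possibly empty, family $\mathcal P$ of convex sets such that

$$R_\varepsilon\subseteq\bigcup_{P\in\mathcal P}P\subseteq R_\eta .$$

Its *size* is $|\mathcal P|$.

The union is an upper bound set on the HRE set with a guaranteed accuracy. Minimizing a convex function over it takes one convex program per member.

Efficiency in all scenarios goes back to Bitran (1980), who considers interval coefficients. For that model, Hladík (2012) proves that testing a given solution is co-NP-complete. Ide & Schöbel (2016) compare the concept with other notions of robustness, and Kuhn et al. (2016) treat biobjective problems with one uncertain objective. Goberna et al. (2018) study how much uncertainty is compatible with the existence of HRWE solutions, and Rahimi & Soleimani-damaneh (2025) derive optimality conditions.

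Our starting point is Dranichak & Wiecek (2019). They show that the HRE set of a UMOLP may be disconnected, give bound sets on it, and propose an RC when the cone of improving directions is polyhedral convex. They ask for methods that compute HRE solutions, and the whole HRE set, without that condition. Computation is pursued in Dranichak & Wiecek (2018), but to our knowledge no general method with a polynomial guarantee is available. Deterministic Pareto sets have polynomial-size approximations for a fixed number of criteria (Papadimitriou & Yannakakis 2000). Treating each realization in (1.1) as a criterion, however, gives a bound exponential in $\sum_k|F_k|$.

Our first contribution is that every problem (1.1) has an $(\varepsilon,7\sqrt{p\varepsilon})$-RC of size at most $\varepsilon^{-3p^2}$. No condition on any cone is needed. For explicit UMOLPs the construction uses only linear programming and is a fully polynomial approximation scheme for each fixed $p$. For two objectives we obtain $(\varepsilon,(2+\tau)\varepsilon)$-RCs of polynomial size for each fixed $\tau>0$.

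Our second contribution is a set of matching limits. The factor 2, the square root, and the order $p^2$ of the exponent cannot be improved, and objective-wise uncertainty cannot be dropped. Exact existence of an HRE solution is NP-complete for $p=s=2$.

Section 2 collects two inequalities for the efficiency gap and a family of test problems. Section 3 contains the RCs and the lower bounds, and Section 4 concludes.

## 2. Preliminary Results

The inequalities in Section 2.1 drive the construction of the RCs. The problems in Section 2.2 are used for the lower bounds.

### 2.1. On Regret and the Efficiency Gap

Let $Y\subseteq X$ be compact and convex, $\mathbf x\in Y$, and $\emptyset\ne I\subseteq[p]$. Define

$$\rho_I(\mathbf x,Y):=\sup_{f_k\in F_k,\ k\in I}\ \max_{\mathbf y\in Y}\ \min_{k\in I}\big(f_k(\mathbf x)-f_k(\mathbf y)\big).$$

This number is nonnegative, and it does not increase when $Y$ shrinks or $I$ grows. For $I=\{k\}$ we write $\rho_k(\mathbf x,Y)$. It is the classical maximum regret of $\mathbf x$ in objective $k$ relative to $Y$ (see Kouvelis & Yu 1997). Its sublevel set

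$$Y[k,G]:=\{\mathbf y\in Y: f(\mathbf y)\le\min\nolimits_Yf+G\text{ for all }f\in F_k\}$$

is compact and convex. If this set is nonempty, objective $k$ has width at most $G$ on it.

The first result says that a solution with a small gap cannot have nearly the largest possible regret in all objectives.

**Proposition 2.1.** *Let $\rho_I(\mathbf x,Y)\le\sigma$, and let $G_k>0$ satisfy $\operatorname{wid}_k(Y)\le G_k$ for $k\in I$. Then*

$$\sum_{k\in I}\Big(1-\frac{\rho_k(\mathbf x,Y)}{G_k}\Big)\ \ge\ 1-\sigma\sum_{k\in I}\frac1{G_k}.$$

*Proof.* Otherwise the nonnegative numbers $(G_k-\rho_k(\mathbf x,Y)+\sigma)/G_k$ sum to less than 1. Choose strictly larger numbers $\lambda_k$ that sum to 1. Then $\rho_k(\mathbf x,Y)>(1-\lambda_k)G_k+\sigma$, so some $f_k\in F_k$ satisfies

$$f_k(\mathbf x)-\min\nolimits_Yf_k>(1-\lambda_k)G_k+\sigma .$$

Let $\mathbf y^k$ minimize $f_k$ over $Y$, and put $\mathbf y:=\sum_{k\in I}\lambda_k\mathbf y^k\in Y$. By convexity,

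$$f_k(\mathbf y)\le\min\nolimits_Yf_k+(1-\lambda_k)G_k<f_k(\mathbf x)-\sigma\qquad(k\in I).$$

This contradicts $\rho_I(\mathbf x,Y)\le\sigma$. □

Repeatedly averaging individual optima is a familiar device in bargaining theory (cf. Raiffa 1953). Here it works because objective-wise uncertainty allows the $f_k$ to be chosen independently.

**Example 2.2.** Let $Y=[0,1]^2$ and allow only the two scenarios $(x_1,1-x_1)$ and $(x_2,1-x_2)$. The point $(1,0)$ is efficient in both, yet it has regret 1 in both objectives. Hence Proposition 2.1 fails if the scenario set is not a product.

The second result removes objectives from consideration. If some objectives can be improved together, then nearly fixing one realization of each forces a small gap in the others.

**Proposition 2.3.** *Let $0<2\varepsilon\le\delta$, let $\mathbf x\in R_\varepsilon\cap Y$, and let $\emptyset\ne J\subsetneq[p]$. Suppose that $\mathbf z\in X$ and $f_k\in F_k$, $k\in J$, satisfy*

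$$f_k(\mathbf z)\le f_k(\mathbf x)-\delta\quad\text{and}\quad\max\nolimits_Yf_k\le f_k(\mathbf x)+\varepsilon\qquad(k\in J).$$

*Then $\rho_{[p]\setminus J}(\mathbf x,Y)\le2\varepsilon/\delta+\varepsilon$.*

*Proof.* Put $\theta:=2\varepsilon/\delta\le1$. Suppose that $\mathbf y\in Y$ and $f_k\in F_k$ satisfy $f_k(\mathbf y)<f_k(\mathbf x)-\theta-\varepsilon$ for all $k\notin J$. Let $\mathbf y':=(1-\theta)\mathbf y+\theta\mathbf z\in X$. For $k\in J$,

$$f_k(\mathbf y')-f_k(\mathbf x)\le(1-\theta)\varepsilon-\theta\delta<-\varepsilon .$$

For $k\notin J$, convexity and $\operatorname{wid}_k(X)\le1$ give $f_k(\mathbf y')\le f_k(\mathbf y)+\theta<f_k(\mathbf x)-\varepsilon$. Thus $\rho(\mathbf x)>\varepsilon$, a contradiction. □

### 2.2. On a Family of Test Problems

The next lemma uses the conditioning idea of Sherali & Adams (1990).

**Lemma 2.4.** *Fix an integer $r\ge1$. Given a formula in conjunctive normal form with three literals per clause, one can construct in polynomial time an inequality description of a nonempty rational polytope $P\subseteq[0,1]^m$, $m\ge2$, such that*

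*(i) if the formula is satisfiable, then $P$ contains a 0/1 vector;*

*(ii) otherwise, every $\mathbf v\in P$ has a coordinate in $[3^{-r},2^{-r}]$.*

*Proof.* Take a variable $v_\xi\in[0,1]$ for each sequence $\xi$ of at most $r$ literals, with $v_\emptyset=1$. For each $\xi$ of length less than $r$, each literal $\ell$, and each clause $\ell_1\vee\ell_2\vee\ell_3$, require

$$v_{\xi\ell}+v_{\xi\bar\ell}=v_\xi,\qquad v_{\xi\ell_1}+v_{\xi\ell_2}+v_{\xi\ell_3}\ge v_\xi .$$

The vector $v_\xi=2^{-|\xi|}$ is feasible.

(i) Given a satisfying assignment, let $v_\xi=1$ if all literals in $\xi$ are true, and $v_\xi=0$ otherwise.

(ii) Let $v_\xi>0$ and $|\xi|<r$. Suppose that no ratio $v_{\xi\ell}/v_\xi$ lies in $[1/3,1/2]$. Then exactly one literal of each Boolean variable has ratio below $1/3$. Declare that literal false. Every clause has a literal of ratio at least $1/3$, so the formula is satisfied, a contradiction. Hence some ratio lies in $[1/3,1/2]$. Applying this $r$ times, starting from $\xi=\emptyset$, gives the result. □

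Let $P\subseteq[0,1]^m$, $m\ge2$, be a nonempty polytope. Let $h_1,\dots,h_p:[0,1]\to[0,1]$ be affine, and put $h:=\min_kh_k$. With $W:=\sum_iw_i$, define

$$\begin{aligned}X&:=\{((1-W)\mathbf v,\mathbf w):\mathbf v\in P,\ \mathbf w\in[0,1]^m,\ W\le1\},\\ f_{k,i}&:=(1-W)h_k(v_i)+W-w_i,\qquad F_k:=\{f_{k,i}:i\in[m]\}.\end{aligned}\tag{2.1}$$

An inequality description of $X$ is obtained by multiplying the right-hand sides of that of $P$ by $1-W$ and adding the constraints on $\mathbf w$. Each $f_{k,i}$ is affine on $X$ with values in $[0,1]$. Thus (2.1) is a UMOLP. We identify $\mathbf v\in P$ with $(\mathbf v,\mathbf 0)\in X$.

**Lemma 2.5.** *Consider UMOLP (2.1).*

*(i) If $\mathbf x=((1-W)\mathbf v,\mathbf w)$ and $h(v_i)\ge\gamma\ge0$ for some $i$, then $\rho(\mathbf x)\ge\gamma/(1+2\gamma)$. This bound uses only the scenarios $(f_{1,j},\dots,f_{p,j})$, $j\in[m]$.*

*(ii) Suppose that $0<l\le h_1\le u$, that $h_k\le(\varepsilon-u+l)/l$ for all $k$, and that $h(0),h(1)\le\varepsilon$. Then every 0/1 vector $\mathbf v\in P$ belongs to $R_\varepsilon$.*

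*Proof.* (i) All of $f_{1,j},\dots,f_{p,j}$ vanish at $(\mathbf 0,\mathbf e_j)\in X$. Hence $\rho(\mathbf x)\ge(1-W)h(v_j)+W-w_j$ for every $j$. Taking $j=i$, and then an index $j$ with $w_j\le W/2$, gives

$$\rho(\mathbf x)\ge\max\{(1-W)\gamma,\ W/2\}\ge\frac{\gamma}{1+2\gamma}.$$

(ii) Suppose that $\mathbf y=((1-W)\mathbf v',\mathbf w)$ satisfies $f_{k,i_k}(\mathbf y)<h_k(v_{i_k})-\varepsilon$ for all $k$, and put $i:=i_1$. Since $l\le1$,

$$(1-w_i)l\le(1-W)l+W-w_i\le f_{1,i}(\mathbf y)<u-\varepsilon .$$

Thus $w_i>(\varepsilon-u+l)/l$. For $j\ne i$ and every $k$ we obtain $f_{k,j}(\mathbf y)\ge w_i>h_k(v_j)$. Therefore $i_k=i$ for all $k$. Some $k$ has $h_k(v_i)\le\varepsilon$, and then $f_{k,i}(\mathbf y)<0$, which is impossible. □

## 3. Regarding Approximate Robust Counterparts

We first construct RCs for any number of objectives and sharpen them for two. We then show that the guarantees cannot be improved, and finally address the exact problem.

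### 3.1. A Robust Counterpart for Any Number of Objectives

**Theorem 3.1.** *Let $0<\varepsilon<1$.*

*(i) Every UMOP (1.1) has an $(\varepsilon,7\sqrt{p\varepsilon})$-RC of size at most $\varepsilon^{-3p^2}$. Each member has the form*

$$\{\mathbf x\in X: f(\mathbf x)\le b_f\text{ for all }f\in F_1\cup\dots\cup F_p\}\tag{3.1}$$

*for suitable numbers $b_f$.*

*(ii) For an explicit UMOLP and rational $\varepsilon$, such an RC is computable deterministically in time $\varepsilon^{-3p^2}\operatorname{poly}(s,L)$, where the polynomial does not depend on $p$.*

*Proof.* (i) If $7\sqrt{p\varepsilon}\ge1$, take the family $\{X\}$. Otherwise choose $\delta>0$ with $12p\varepsilon\le\delta^2\le12.25\,p\varepsilon$, and put $\sigma:=3\varepsilon/\delta$. Then

$$2\varepsilon<\delta<\tfrac12,\qquad2\delta\le7\sqrt{p\varepsilon},\qquad\frac{2\varepsilon}{\delta}+\varepsilon\le\sigma\le\frac{\delta}{4p}.\tag{3.2}$$

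*Construction.* We build a tree whose nodes are triples $(Y,\mathbf G,J)$. Here $Y\subseteq X$, the vector $\mathbf G$ bounds the widths on $Y$, and $J$ lists the objectives removed so far. The root is $(X,(1,\dots,1),\emptyset)$. A node with $Y=\emptyset$ is discarded. At any other node, put $K:=\{k:G_k\le\delta\}$ and apply one of two rules.

**Rule A ($K=J$).** Let $I:=[p]\setminus J$ and $q:=|I|$. For each vector $(\nu_k)_{k\in I}$ of nonnegative integers with sum $2q$, create the child $(Y',\mathbf G',J)$ given by

$$G_k':=\Big(1-\frac{\nu_k}{4q}\Big)G_k\ \ (k\in I),\qquad G_k':=G_k\ \ (k\in J),\qquad Y':=\bigcap_{k\in I}Y[k,G_k'].$$

**Rule B ($K\ne J$).** Look for $\mathbf z\in X$ and $f_k\in F_k$, $k\in K$, such that

$$f_k(\mathbf z)\le\min\nolimits_Yf_k-\delta\qquad(k\in K).\tag{3.3}$$

1. If there are none, *output* $Y$.
2. If they exist and $K=[p]$, discard the node.
3. Otherwise fix one such choice. For each $(j_k)_{k\in K}\in\{1,\dots,\lceil\delta/\varepsilon\rceil\}^K$, create the child $(Y',\mathbf G,K)$ with
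$$Y':=\{\mathbf y\in Y:f_k(\mathbf y)\le\min\nolimits_Yf_k+j_k\varepsilon\text{ for all }k\in K\}.$$

By induction, at every node with $Y\neq\emptyset$ the set $Y$ has the form (3.1), and $\operatorname{wid}_k(Y)\le G_k$, $J\subseteq K$, and $J\ne[p]$. Moreover, $G_k>\delta/2$ at all nodes, because Rule A changes only entries larger than $\delta$ and at most halves them.

*Every output set lies in $R_{2\delta}$.* Let $Y$ be output, and suppose that $\mathbf x\in Y$ has $\rho(\mathbf x)>2\delta$. Then some scenario and some $\mathbf z\in X$ satisfy $f_k(\mathbf z)<f_k(\mathbf x)-2\delta$ for all $k$. For $k\in K$ we have $f_k(\mathbf x)\le\min_Yf_k+\delta$. Hence (3.3) holds, a contradiction.

*The tree is small.* An application of Rule A multiplies $\prod_kG_k$ by at most $\exp(-\sum_k\nu_k/(4q))=e^{-1/2}$. This product stays above $(\delta/2)^p$, so a path from the root uses Rule A at most $2p\ln(2/\delta)$ times. Each application creates $\binom{3q-1}{q-1}\le8^p$ children.

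Along a path, the sets $K$ used in Rule B3 are strictly increasing proper subsets of $[p]$. Their sizes sum to at most $p(p-1)/2$. Hence the product of the numbers of children along any path is at most

$$8^{2p^2\ln(2/\delta)}\,\lceil\delta/\varepsilon\rceil^{p^2/2}\le(2/\delta)^{5p^2}\varepsilon^{-p^2/2}\le\varepsilon^{-3p^2},$$

where we used $\lceil\delta/\varepsilon\rceil\le1/\varepsilon$ and $2/\delta\le\varepsilon^{-1/2}$. A walk from the root that picks children uniformly therefore reaches each leaf with probability at least $\varepsilon^{3p^2}$. So there are at most $\varepsilon^{-3p^2}$ leaves.

*Every $\mathbf x\in R_\varepsilon$ lies in an output set.* Call a node *good* if $\mathbf x\in Y$ and $\rho_{[p]\setminus J}(\mathbf x,Y)\le\sigma$. The root is good. Since the tree is finite, it suffices to show that a good node is output or has a good child.

Suppose that Rule A applies. For $k\in I$, put $\alpha_k:=1-\rho_k(\mathbf x,Y)/G_k\ge0$. Since $G_k>\delta$ on $I$, Proposition 2.1 and (3.2) give $\sum_k\alpha_k\ge3/4$. Hence $\sum_k\lfloor4q\alpha_k\rfloor\ge2q$, and there are integers $0\le\nu_k\le4q\alpha_k$ with sum $2q$. For this child, $\rho_k(\mathbf x,Y)\le G_k'$ for all $k\in I$, that is, $\mathbf x\in Y'$. The child is good because $Y'\subseteq Y$ and $J$ is unchanged.

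Suppose that Rule B applies and the node is not output. By (3.3), $f_k(\mathbf z)\le f_k(\mathbf x)-\delta$ for $k\in K$. Since $\rho(\mathbf x)\le\varepsilon<\delta$, we have $K\ne[p]$. As $0\le f_k(\mathbf x)-\min_Yf_k\le\delta$, we may choose the $j_k$ so that

$$f_k(\mathbf x)\le\min\nolimits_Yf_k+j_k\varepsilon\le f_k(\mathbf x)+\varepsilon\qquad(k\in K).$$

Then $\mathbf x\in Y'$, and Proposition 2.3 and (3.2) give $\rho_{[p]\setminus K}(\mathbf x,Y')\le\sigma$. This child is good.

(ii) Choose $\delta$ rational of length polynomial in $L$. Processing a node takes one feasibility test, one linear program for each value $\min_Yf$, and at most $s$ feasibility tests for (3.3). The depth of the tree is $O(p\log(1/\varepsilon))$.

It remains to bound the lengths of the numbers. The constraint rows and objectives of all these linear programs come from the input, and only the right-hand sides change. Let $D$ be a common denominator of the right-hand sides at a node. By Cramer's rule, each $\min_Yf$ has a denominator dividing $DD_f$, where the integer $D_f$ has $\operatorname{poly}(L)$ bits. The numbers $G_k'$ and $j_k\varepsilon$ also have $\operatorname{poly}(L)$ bits. Passing to a child thus adds only $\operatorname{poly}(L)$ bits to a common denominator. The depth is polynomial, and each right-hand side for $f$ is within 1 of a value of $f$ on $X$. Hence all numbers have polynomial length. □

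**Corollary 3.2.** *Fix $p$. Given an explicit UMOLP, a rational $\eta\in(0,1)$, and a rational vector $\mathbf c$, one can do one of the following in time polynomial in $s$, $L$ and $1/\eta$:*

*(i) correctly report that there is no HRWE solution, and hence no HRE solution;*

*(ii) find $\mathbf x\in R_\eta$ such that $\mathbf c^T\mathbf x\le\mathbf c^T\mathbf x^*$ for every HRWE solution $\mathbf x^*$.*

*Proof.* Apply Theorem 3.1 with $\varepsilon:=\eta^2/(49p)$. If no set is output, then $R_0=\emptyset$. Otherwise minimize $\mathbf c^T\mathbf x$ over each output set and keep the best solution. □

**Remark 3.3.** The function $\rho$ is lower semicontinuous, so the compact sets $R_\eta$ decrease to $R_0$ as $\eta\to0$. If $R_0\ne\emptyset$, the unions in Theorem 3.1 therefore converge to it in the Hausdorff metric as $\varepsilon\to0$. If $R_0=\emptyset$, they are empty for small $\varepsilon$. The limit is the HRWE set, which may be larger than the HRE set.

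Part (i) of the theorem includes interval and ellipsoidal uncertainty. Part (ii) extends to polytopal uncertainty sets given by their vertices, with $s$ counting vertex scenarios, since replacing each $F_k$ by its convex hull does not change $\rho$.

### 3.2. A Sharper Counterpart for Two Objectives

**Theorem 3.4.** *Let $p=2$, $0<\varepsilon<1$, and $0<\tau\le1$. Every UMOP (1.1) has an $(\varepsilon,(2+\tau)\varepsilon)$-RC of size at most $2\varepsilon^{-6/\tau}$. For explicit UMOLPs, rational $\varepsilon$, and fixed rational $\tau$, its members are polytopes computable in time polynomial in $L$ and $1/\varepsilon$.*

*Proof.* Put $\kappa:=\tau/(2+2\tau)\ge\tau/4$. We build a binary tree of pairs $(Y,\mathbf G)$ with $\operatorname{wid}_k(Y)\le G_k$, starting from $(X,(1,1))$ and discarding empty sets. Let $H:=(1/G_1+1/G_2)^{-1}$.

If $H\ge(1+\tau)\varepsilon$, create two children. The $k$-th child replaces $Y$ by $Y[k,(1-\kappa)G_k]$ and $G_k$ by $(1-\kappa)G_k$. For $\mathbf x\in R_\varepsilon\cap Y$, the sum in Proposition 2.1 is at least $1-\varepsilon/H\ge2\kappa$. So $\mathbf x$ belongs to one of the children.

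At a branching node of depth $d$, we have $(1-\kappa)^d=G_1G_2>\varepsilon^2$. Thus $d<(8/\tau)\ln(1/\varepsilon)$, and there are at most $2\varepsilon^{-6/\tau}$ leaves.

Consider a leaf with $Y\ne\emptyset$, so that $H<(1+\tau)\varepsilon$. For each scenario $(f_1,f_2)$, put $\varphi_k:=f_k-\min_Yf_k$ and

$$Q:=\{\boldsymbol\alpha\in\mathbb R^2:\text{some }\mathbf y\in X\text{ has }\varphi_k(\mathbf y)+\varepsilon\le\alpha_k\text{ for }k=1,2\}.$$

Let $P$ consist of those $\mathbf x\in Y$ that satisfy, for every scenario and every $\boldsymbol\alpha\in Q$,

$$\begin{aligned}\varphi_2(\mathbf x)&\le\alpha_2&&\text{if }\alpha_1<0,\\ \varphi_1(\mathbf x)&\le\alpha_1&&\text{if }\alpha_2<0,\\ \frac{\varphi_1(\mathbf x)-\alpha_1}{G_1}+\frac{\varphi_2(\mathbf x)-\alpha_2}{G_2}&\le1&&\text{if }\alpha_1,\alpha_2\ge0.\end{aligned}\tag{3.4}$$

The set $P$ is convex. If $\mathbf x\in R_\varepsilon\cap Y$ and $\boldsymbol\alpha\in Q$, then $\varphi_k(\mathbf x)\le\alpha_k$ for at least one $k$. Together with $0\le\varphi_k(\mathbf x)\le G_k$, this implies (3.4). Hence $R_\varepsilon\cap Y\subseteq P$.

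Conversely, each line of (3.4) implies $\min_k(\varphi_k(\mathbf x)-\alpha_k)\le H$. Taking $\alpha_k=\varphi_k(\mathbf y)+\varepsilon$ for arbitrary $\mathbf y\in X$ shows that $\rho(\mathbf x)\le\varepsilon+H\le(2+\tau)\varepsilon$ on $P$. The sets $P$ form the required RC.

For an explicit UMOLP and a given scenario, each line of (3.4) reduces to at most one inequality, whose right-hand side is found by linear programming over $Q$. For the first line, if $Q$ has a point with $\alpha_1<0$, then by convexity the infimum of $\alpha_2$ over such points equals its minimum subject to $\alpha_1\le0$. The second line is symmetric. Finally, $s\le L^2$, and the lengths of the numbers are bounded as in Theorem 3.1. □

### 3.3. Optimality of the Counterparts

We first show that the tolerances are optimal, both for the size of an RC and for computation.

**Theorem 3.5.** *Fix $p$ and rational numbers $0<\varepsilon\le\eta$ such that either*

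*(a) $p\ge3$ and $\eta<\sqrt\varepsilon/4$, or*

*(b) $p=2$ and $\eta\le(2-\tau)\varepsilon$, where $0<\tau\le1$ and $\varepsilon$ is sufficiently small in terms of $\tau$.*

*Then the following hold.*

*(i) For every $m\ge2$, there is an explicit UMOLP with $2m$ variables, $O(m)$ constraints and $m^p$ scenarios for which every $(\varepsilon,\eta)$-RC has size at least $2^m$.*

*(ii) It is NP-hard to distinguish explicit UMOLPs with $R_\varepsilon\ne\emptyset$ from those with $R_\eta=\emptyset$.*

*Proof.* We choose $h_1,\dots,h_p$ and an integer $r$ so that UMOLP (2.1) has two properties. First, every 0/1 vector in $P$ belongs to $R_\varepsilon$. Second, $\rho((1-W)\mathbf v,\mathbf w)>\eta$ whenever $\mathbf v$ has a coordinate in $[3^{-r},2^{-r}]$.

In case (a), note that $\varepsilon<1/16$. Choose a rational $\beta$ with $4\eta<\beta\le\sqrt\varepsilon$, let $r:=1$, and put

$$h_2(t):=\beta t,\qquad h_3(t):=\beta(1-t),\qquad h_k(t):=\beta\quad(k\ne2,3).$$

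Lemma 2.5(ii) applies with $l=u=\beta$, since $\beta\le\varepsilon/\beta$ and $h(0)=h(1)=0$. On $[1/3,1/2]$ we have $h\ge\beta/3$. Lemma 2.5(i) then gives $\rho\ge\beta/(3+2\beta)\ge\beta/4>\eta$.

In case (b), choose $r$ with $\beta:=2^{-r}<\tau/4$, and assume $\varepsilon\le\beta/(3^r+1)$. Put

$$h_1(t):=\varepsilon+(1-\beta)\varepsilon(1-t),\qquad h_2(t):=\varepsilon+3^r\varepsilon t .$$

With $l=\varepsilon$ and $u=(2-\beta)\varepsilon$, we have $(\varepsilon-u+l)/l=\beta\ge h_k$ and $h(0)=h(1)=\varepsilon$. So Lemma 2.5(ii) applies. On $[3^{-r},2^{-r}]$ we have $h\ge(2-2\beta)\varepsilon$. Since $4\varepsilon\le\beta$, Lemma 2.5(i) gives

$$\rho\ge\frac{(2-2\beta)\varepsilon}{1+4\varepsilon}\ge(2-4\beta)\varepsilon>\eta .$$

(i) Take $P=[0,1]^m$. All $2^m$ vertices of $P$ lie in $R_\varepsilon$. The segment between any two of them contains a point with a coordinate equal to $2^{-r}$, and that point is not in $R_\eta$. Hence a convex subset of $R_\eta$ contains at most one of these vertices.

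(ii) Take $P$ from Lemma 2.4. If the formula is satisfiable, then $R_\varepsilon\ne\emptyset$. Otherwise $R_\eta=\emptyset$. □

The same construction shows that objective-wise uncertainty is essential. In the next statement only, the scenarios form an arbitrary list of pairs, and the supremum defining $\rho$ runs over this list.

**Proposition 3.6.** *Let $0\le\eta<1/5$. For biobjective linear programs with $m$ listed scenarios that need not be objective-wise, a $(0,\eta)$-RC may require $2^m$ sets. It is also NP-hard to distinguish $R_0\ne\emptyset$ from $R_\eta=\emptyset$.*

*Proof.* In (2.1), take $h_1(t)=t$ and $h_2(t)=1-t$, and keep only the scenarios $(f_{1,i},f_{2,i})$. At a 0/1 vector, one objective attains its minimum 0 in each scenario, so the vector lies in $R_0$. If $\mathbf v$ has a coordinate in $[1/3,1/2]$, then $\rho\ge1/5$ by Lemma 2.5(i). Now argue as in Theorem 3.5. □

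A deterministic problem has an $(\varepsilon,2\varepsilon)$-RC of size at most $\lceil1/\varepsilon\rceil^p$, obtained by rounding objective values up to a grid. Under uncertainty, a quadratic exponent is unavoidable.

**Theorem 3.7.** *Let $p\ge5$ and $C>0$. For every sufficiently small $\varepsilon>0$, there is an explicit UMOLP with $p$ objectives for which every $(\varepsilon,C\sqrt\varepsilon)$-RC has size at least $\varepsilon^{-p^2/400}$.*

*Proof.* Put $r:=\lfloor(p-1)/4\rfloor$ and $d:=p-2-2r$. Then $r\ge p/8$ and $d\ge p/5$. For a large integer $N$, let

$$\gamma:=N^{-4},\quad\mu:=\frac1{12N^2},\quad\omega:=\frac\gamma\mu,\quad\zeta:=2d\omega\gamma,\quad\varepsilon':=2d\zeta\gamma=48d^2N^{-10}.$$

Let $Q$ be the convex hull of the points $(t,(1-t)^2)$, where $t\in[0,1]$ is a multiple of $\mu$. Every $(a,b)\in Q$ satisfies $b\ge(1-a)^2$.

For each index $i\in[r]\times[d]$, take variables $(a_i,b_i)\in Q$ and $w_i\ge0$, subject to $W:=\sum_iw_i\le1$. This defines $X$. Put $\pi_i:=W-w_i-\gamma w_i$. Every objective has one realization for each index $i=(g,j)$, as follows.

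| Objective | Realization with index $i=(g,j)$ |
|---|---|
| $O$ | $\pi_i$ |
| $O_l$, $l\in[d]$ | $\pi_i+\zeta a_{(g,l)}$ |
| $O_{d+1}$ | $\pi_i-\zeta\sum_{l\in[d]}a_{(g,l)}$ |
| $A_{g'}$, $g'\in[r]$ | $W-w_i+\omega a_i$ if $g'=g$, and $\pi_i$ otherwise |
| $B_{g'}$, $g'\in[r]$ | $W-w_i+\omega b_i$ if $g'=g$, and $\pi_i$ otherwise |

There are $d+2+2r=p$ objectives. For large $N$ their widths are at most 2, and we rescale at the end. Let $Z$ be the set of points with $\mathbf w=\mathbf 0$, $a_i\in\{0,1/N,\dots,1\}$ and $b_i=(1-a_i)^2$ for all $i$.

*Every point of $Z$ has gap at most $\varepsilon'$.* Let $(\mathbf a,\mathbf b,\mathbf 0)\in Z$. Suppose that $(\mathbf a+\Delta\mathbf a,\mathbf b+\Delta\mathbf b,\mathbf w)\in X$ improves some realization of every objective by more than $\varepsilon'$. Let $i=(g,j)$ be the index used for $O$. Then $\gamma w_i>\varepsilon'+W-w_i$. Hence $w_i>2d\zeta$, and $w_{i'}<\gamma w_i$ for $i'\ne i$. It follows that

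$$\pi_{i'}\ge(1-\gamma^2)w_i\ge w_i/2>d\zeta\qquad(i'\ne i).\tag{3.5}$$

Therefore $O_1,\dots,O_{d+1}$ must also use the index $i$. Since $\pi_i\ge-\gamma w_i$, we obtain $\zeta\Delta a_{(g,l)}<\gamma w_i$ for all $l$, and $\zeta\sum_l\Delta a_{(g,l)}>-\gamma w_i$. Consequently,

$$|\Delta a_{(g,l)}|\le\frac{d\gamma w_i}{\zeta}=\frac{w_i}{2\omega},\qquad\Delta b_{(g,l)}\ge-2|\Delta a_{(g,l)}|\ge-\frac{w_i}{\omega}.$$

For $i'=(g,l)\ne i$ we have $W-w_{i'}\ge w_i$. So the realizations of $A_g$ and $B_g$ with index $i'$ are not improved. By (3.5), neither are those whose index has a first entry other than $g$. Thus both objectives use $i$, which requires $\Delta a_i<0$ and $\Delta b_i<0$. But $\Delta a_i<0$ gives $b_i+\Delta b_i\ge(1-a_i-\Delta a_i)^2>b_i$, a contradiction.

*The midpoint of two distinct points of $Z$ has gap at least $\gamma/2$.* Let the points differ at $i=(g,j)$. At their midpoint, $a_i=t$ is a positive multiple of $1/(2N)$, and hence of $\mu$. Moreover,

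$$b_i\ge(1-t)^2+\frac1{4N^2}=(1-t)^2+3\mu .$$

Replace $(a_i,b_i)$ by $(t-\mu,(1-t+\mu)^2)\in Q$, and replace $\mathbf w$ by $\mathbf e_i$. Both $a_i$ and $b_i$ decrease by at least $\mu$. In the scenario that uses the index $i$ throughout, $A_g$ and $B_g$ improve by at least $\omega\mu=\gamma$. Every other objective improves by at least $\gamma-\zeta\mu=\gamma-2d\gamma^2$, which is at least $\gamma/2$ for large $N$.

Now halve all functions and take $N:=\lceil(24d^2/\varepsilon)^{1/10}\rceil$. Then $Z\subseteq R_\varepsilon$. The midpoints have gap at least $N^{-4}/4$, which is of order $\varepsilon^{2/5}$ and exceeds $C\sqrt\varepsilon$ for small $\varepsilon$. Each member of an RC thus contains at most one point of $Z$, and $|Z|\ge N^{rd}\ge\varepsilon^{-p^2/400}$. □

### 3.4. Recognizing Exact Existence

We finally show that exact computation is hard in the smallest uncertain case. The proof uses a linearization of the square of a weighted sum in the manner of Matsui (1996), and the sawtooth approximation of the square from Yarotsky (2017). A related hardness result for bilevel programs with one upper-level variable is due to Sugishita & Carvalho (2025).

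**Theorem 3.8.** *Deciding whether an explicit UMOLP with $p=2$, $|F_1|=1$ and $|F_2|=2$ has an HRE solution is NP-complete.*

*Proof.* A nonempty HRE set contains an extreme point of $X$ (Proposition 3.1(iv), Dranichak & Wiecek 2019). The efficiency of such a point is checked by one linear program per scenario. Hence the problem is in NP.

For hardness, take $P\subseteq[0,1]^m$ from Lemma 2.4 with $r=1$. For $\mathbf v\in P$ and $\max\{0,v_i+v_j-1\}\le y_{ij}\le1$, $i<j$, put

$$t:=\sum_i6^{-i}v_i,\qquad q:=\sum_i36^{-i}v_i+2\sum_{i<j}6^{-i-j}y_{ij}.$$

With $\mu_i:=\min\{v_i,1-v_i\}$, we have $v_i-v_i^2\ge\mu_i/2$ and $y_{ij}-v_iv_j\ge-\mu_i$. Therefore

$$q-t^2\ge\sum_i36^{-i}\mu_i\Big(\frac12-\frac25\Big)\ge0 .$$

If the formula is satisfiable, then $q=t^2$ is attained at a 0/1 vector with $y_{ij}=v_iv_j$. Otherwise $q\ge t^2+\gamma$ always holds, where $\gamma:=36^{-m}/30$. Let $Z_0\subset\mathbb R^3$ be the set of all resulting points $(t,q,q)$.

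Next choose $M=O(m)$ with $4^{-M}<\gamma$. Consider $t_0,\dots,t_M\in[0,1]$ with $t_j\le2\min\{t_{j-1},1-t_{j-1}\}$, and put $q':=t_0-\sum_{j=1}^M4^{-j}t_j$. Let $\phi(t):=t(1-t)$. Then

$$\phi(t_{j-1})\ge\big(t_j+\phi(t_j)\big)/4 .$$

Indeed, equality holds when $t_j$ is as large as allowed, and $t+\phi(t)$ is increasing on $[0,1]$. Iterating gives $q'\ge t_0^2$. For every $t_0$, choosing each $t_j$ in turn as large as allowed gives $q'=t_0^2+4^{-M}\phi(t_M)<t_0^2+\gamma$. Let $Z_1$ and $Z_2$ be the sets of all points $(t_0,q',q'+2\gamma)$ and $(t_0,q'+2\gamma,q')$, respectively.

Put $Z:=\operatorname{conv}(Z_0\cup Z_1\cup Z_2)$. Homogenizing the three descriptions with nonnegative weights that sum to 1 expresses $Z$ as a linear image of a polytope $X$ with a description of polynomial size (Balas 1998). Let the first objective be $-z_1$, and let the second be $z_2$ or $z_3$. Scaling these functions to unit range does not affect efficiency. On $Z$ we have $0\le z_1\le1$ and $z_2,z_3\ge z_1^2$.

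If the formula is satisfiable, $Z$ contains a point $(t,t^2,t^2)$. By the last inequalities, it is efficient in both scenarios.

Otherwise, the convex inequality $z_2+z_3\ge2z_1^2+2\gamma$ holds on $Z_0\cup Z_1\cup Z_2$, and hence on $Z$. So each point of $Z$ has $z_2\ge z_1^2+\gamma$ or $z_3\ge z_1^2+\gamma$. In the corresponding scenario, it is dominated by a point of $Z_1$ or $Z_2$ with the same first coordinate. Hence there is no HRE solution. □

## 4. Conclusion

Under objective-wise uncertainty, highly robust efficiency in a compact convex problem has an approximate RC whose size depends only on the number of objectives and the tolerance. For explicit UMOLPs with a fixed number of objectives, this gives a fully polynomial scheme for enclosing the HRE set, although exact existence is NP-complete. The best tolerance achievable in polynomial time, unless P = NP, changes with the number of objectives: it is essentially $2\varepsilon$ for two, and of order $\sqrt\varepsilon$ for each fixed $p\ge3$.

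Two questions remain open. First, Theorem 3.7 concerns covers of $R_\varepsilon$, and we do not know whether an exponent linear in $p$ suffices when only the exact HRE set must be covered. Second, small RCs exist for interval and ellipsoidal uncertainty, but our polynomial running time requires listed scenarios. It would be useful to identify classes of such problems for which the regret sets $Y[k,G]$ and the test (3.3) can be handled efficiently.

## References

Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, *89*, 3–44.

Bitran, G. (1980). Linear multiple objective problems with interval coefficients. *Management Science*, *26*, 694–706.

Dranichak, G., & Wiecek, M. (2018). On computing highly robust efficient solutions. *Journal of Multi-Criteria Decision Analysis*, *25*.

Dranichak, G., & Wiecek, M. (2019). On highly robust efficient solutions to uncertain multiobjective linear programs. *European Journal of Operational Research*, *273*, 20–30.

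Goberna, M., Jeyakumar, V., Li, G., & Vicente-Pérez, J. (2018). Guaranteeing highly robust weakly efficient solutions for uncertain multi-objective convex programs. *European Journal of Operational Research*, *270*, 40–50.

Hladík, M. (2012). Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optimization Letters*, *6*, 893–899.

Ide, J., & Schöbel, A. (2016). Robustness for uncertain multi-objective optimization: A survey and analysis of different concepts. *OR Spectrum*, *38*, 235–271.

Kouvelis, P., & Yu, G. (1997). *Robust Discrete Optimization and Its Applications*. Kluwer.

Kuhn, K., Raith, A., Schmidt, M., & Schöbel, A. (2016). Bi-objective robust optimisation. *European Journal of Operational Research*, *252*, 418–431.

Loridan, P. (1984). ε-solutions in vector minimization problems. *Journal of Optimization Theory and Applications*, *43*, 265–276.

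Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, *9*, 113–119.

Papadimitriou, C., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st Annual Symposium on Foundations of Computer Science* (pp. 86–92).

Rahimi, M., & Soleimani-damaneh, M. (2025). Characterization of highly robust solutions in multi-objective programming in Banach spaces. arXiv:2501.06640.

Raiffa, H. (1953). Arbitration schemes for generalized two-person games. In *Contributions to the Theory of Games II* (pp. 361–387). Princeton University Press.

Sherali, H., & Adams, W. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, *3*, 411–430.

Sugishita, N., & Carvalho, M. (2025). Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

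Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, *94*, 103–114.
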